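# Regularized Operator Extrapolation beyond the Step Size 1/(2L): Strong Convergence and an O(1/n) Residual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenov and Kharkov proved that the operator extrapolation method with Halpern regularization converges strongly for monotone $L$-Lipschitz variational inequalities when its steps stay below $1/(2L)$. They conjectured an $O(1/n)$ residual in the unconstrained case. We prove that, under their assumptions on the problem, the same algorithm converges strongly when its steps tend to any $\lambda\in(0,0.55/L]$. The range becomes $\lambda\le 0.57/L$ if the operator is monotone and Lipschitz on the whole space, and $\lambda<1/(\sqrt3L)$ if there are no constraints. Above $1/(\sqrt3L)\approx0.5774/L$ the algorithm can diverge. For constant steps in all three ranges we prove the conjectured last-iterate rate, with or without constraints, and we find the exact leading term of the residual.

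**Keywords**

variational inequality, operator extrapolation, Halpern method, step size, strong convergence, last-iterate rate

## 1. Introduction

The cost of a projection method for a monotone variational inequality is measured in operator values and projections. An extragradient step [2] needs two of each, and Popov's method [3] saves one operator value. The forward-reflected-backward method of Malitsky and Tam [4], also called operator extrapolation, needs one of each and evaluates the operator only at feasible points. It converges weakly for steps below $1/(2L)$. Semenov and Kharkov [1] combined it with Halpern's scheme [5] and obtained strong convergence in the same range. A related anchored method for inclusions was studied in [6].

Shehu [7] showed that $1/(2L)$ cannot be increased when the projection is replaced by the resolvent of an arbitrary maximal monotone operator. The analysis in [8] exploits subdifferential structure, but gives a smaller range for this iteration. For an unconstrained rotation the threshold is $1/(\sqrt3L)$ [7, 8]. The same constant appears for the nonlinear unconstrained Popov method without regularization in [9], which we cite from memory. We know of no earlier result that takes projected operator extrapolation past $1/(2L)$ for nonlinear monotone operators.

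Anchoring is also known to accelerate the decay of the residual [10]. Without constraints, the algorithm of [1] is an anchored Popov scheme, for which Tran-Dinh and Luo [11] proved an $O(1/n)$ rate with a special sequence of smaller steps; see also [12, 13]. With constraints, the method of [14] attains this rate with two projections per step. The methods of [15–17] use one projection, but evaluate the operator at extrapolated points that may be infeasible. The closest result is that of Li, Sun, Wang, Zhang and Zhao [17]. Their method has an explicit $O(1/n)$ bound and converges strongly for steps below $1/(2L)$, provided the operator is monotone and Lipschitz on the whole space.

In this article the algorithm of [1] is left unchanged. Theorem 1 extends its strong convergence to the ranges stated in the abstract. Theorem 2 proves the conjecture of [1] in these ranges and extends it to constrained problems. Thus strong convergence and the $O(1/n)$ rate are obtained together, beyond $1/(2L)$, with one projection and one operator value at a feasible point per step.

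The proof uses O'Shea–Zames–Falb multipliers [18]. Such frequency-domain methods were applied to optimization in [19] and to games in [20, 21]. We also evaluate the operator at auxiliary points that occur only in the analysis, as in [22, 23], and compare the iterates with an implicit Halpern sequence, as in [24, 17]. The new ingredients are the multipliers of Lemma 3 and the passage from them to a last-iterate estimate in Lemmas 4–6.

## 2. Preliminaries and problem statement

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The problem is to
$$\text{find } x\in C:\quad \langle Ax,\zeta-x\rangle\ge0\quad\forall\zeta\in C. \tag{1}$$
As in [1], we assume throughout that:

- $A$ is monotone and $L$-Lipschitz on $C$;
- the solution set $S$ is nonempty.

Let $P_C$ be the metric projection and $N_C$ the normal cone. The operator $A+N_C$ is maximal monotone [25], and its zero set is $S$. Hence its resolvents are everywhere defined and nonexpansive, and its graph is sequentially closed in the weak–strong topology.

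**Lemma 1** ([26]). Let $\xi_n\ge0$ and $\xi_{n+1}\le(1-\alpha_n)\xi_n+\alpha_n\chi_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\chi_n\le0$. Then $\xi_n\to0$.

**Lemma 2.** Let $B$ be monotone on a set containing $\zeta$ and finitely many points $x_j$. For weights $t_j\ge0$ with sum 1, put $\bar x=\sum t_jx_j$ and $\bar a=\sum t_jBx_j$. Then
$$\langle B\zeta-\bar a,\bar x-\zeta\rangle\le\sum_{i<j}t_it_j\langle Bx_i-Bx_j,x_i-x_j\rangle .$$

*Proof.* The right side minus the left side equals $\sum t_j\langle Bx_j-B\zeta,x_j-\zeta\rangle\ge0$. ■

For two-sided sequences in $H$ we write $[a,v]=\sum_n\langle a_n,v_n\rangle$ and $\|v\|^2=[v,v]$. A *filter* is a Laurent series $F=\sum F_jw^j$ with real coefficients that is analytic near the circle $|w|=1$. It acts on bounded sequences by $(Fx)_n=\sum F_jx_{n+j}$. Put
$$F^*(w)=F(1/w),\qquad \operatorname{Re}F=(F+F^*)/2,\qquad |F|^2=F^*F.$$
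Inequalities between filters are meant on the circle. If $a$ is bounded and $v$ is summable, then $[Fa,v]=[a,F^*v]$. By Parseval's identity, $\operatorname{Re}F\ge0$ implies $[v,Fv]\ge0$. We set
$$D=1-w^{-1},\qquad s=D^*D\in[0,4],\qquad G=1-D^2=2w^{-1}-w^{-2}.$$

## 3. Regularized Operator Extrapolation Algorithm

**Algorithm 1** ([1]).

*Initialization.* Choose $y\in H$, $x_0,x_1\in C$, steps $\lambda_n>0$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

*Iterations.* For $n\ge1$ compute
$$x_{n+1}=P_C\big(\alpha_ny+(1-\alpha_n)x_n-\lambda_nAx_n-(1-\alpha_n)\lambda_{n-1}(Ax_n-Ax_{n-1})\big).$$

We assume that $\lambda_n\to\lambda>0$ and that one of the following conditions holds:

- **(i)** $\lambda L\le0.55$;
- **(ii)** $\lambda L\le0.57$, and $A$ is monotone and $L$-Lipschitz on $H$;
- **(iii)** $\lambda L<1/\sqrt3$ and $C=H$.

Put $\ell=0.55$, $\ell=\sqrt{0.325}$ and $\ell=\lambda L$, respectively. Then $B=\lambda A$ is $\ell$-Lipschitz, and $\ell<1$.

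Let $\hat e_n=\lambda_{n-1}(Ax_n-Ax_{n-1})$ and $v_n=x_n-\hat e_n$. By the characterization of the projection, there are $\nu_{n+1}\in N_C(x_{n+1})$ such that
$$v_{n+1}+\lambda_nr_{n+1}=\alpha_ny+(1-\alpha_n)v_n,\qquad r_{n+1}=Ax_{n+1}+\nu_{n+1}. \tag{2}$$
We call $r_n$ the *residual*. It is computable from (2), and $\operatorname{dist}(0,Ax_n+N_C(x_n))\le\|r_n\|$. If $C=H$, then $r_n=Ax_n$.

**Proposition 1.** If $\lambda_n\equiv\lambda>1/(\sqrt3L)$, then for every admissible $(\alpha_n)$ Algorithm 1 can be unbounded on a problem with $C=H=\mathbb R^2$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and take $Ax=iLx$, $y=0$ and $\theta=\lambda L$. Then
$$x_{n+1}=\big(1-\alpha_n-i\theta(2-\alpha_n)\big)x_n+i\theta(1-\alpha_n)x_{n-1}.$$
The limiting characteristic roots are $t_\pm=\frac12-i\big(\theta\pm\sqrt{\theta^2-1/4}\big)$, and $|t_+|>1$. The coefficients converge, the last one never vanishes, and $|t_+|\ne|t_-|$. Under these conditions Perron's theorem [27, Ch. 8] gives a solution with $x_{n+1}/x_n\to t_+$. ■

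So the constant in (iii) is optimal, and the constant in (ii) is within 1.3% of optimal.

## 4. Main inequalities

In this section $K$ denotes positive constants that depend only on the case and on $\ell$. Its value may change from line to line.

**Lemma 3.** Put $T=3-3w^{-1}+w^{-2}$ and $\Omega=1+9\ell^2s^2$. Define filters $M,Q,q$ in the three cases by

- **(i)** $M=\frac1{20}(34-11w^{-1}-w^3-2w^4)$, $\ q=\frac85$, and
$$Q=\tfrac1{200}\big(254-9(w^3+w^{-3})-12(w^4+w^{-4})-6(w^5+w^{-5})\big);$$
- **(ii)** $M=\frac18(17-7w^{-1}-w^3-w^4)$, $\ Q=1+3s/\Omega$, $\ q=\frac32Q$;
- **(iii)** $M=T/(2-w^{-1})$, $\ Q=1$, $\ q=\frac32$.

Then $J=(Q-G^*M)/s$ and $R=\operatorname{Re}(D^*M)/s$ are filters, and for some $\delta\in(0,1]$
$$R\ge q\ell^2+\frac{|J|^2}{4q}+\delta. \tag{3}$$

*Proof.* We have $M(1)=Q(1)=1$ and $M'(1)=Q'(1)=0$. So both numerators have a double zero at $w=1$, and $J,R$ are filters. By compactness it suffices to show that $\Pi=4qR-4q^2\ell^2-|J|^2$ is positive on the circle.

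In case (i), the coefficients of $200J$ at $w^{-4},\dots,w^5$ are
$$6,\ 24,\ 51,\ 78,\ 105,\ -342,\ 1,\ 4,\ 16,\ 20,$$
and $40000\,\Pi=6400(40R)-123904-|200J|^2$. Let $Z=\sum_{j=1}^5z_j(w^j-w^{-j})$ with $(z_j)=(2,17,45,14,4)$. The coefficients at $w^{\pm j}$ are as follows.

| $j$ | $40R$ | $\lvert200J\rvert^2$ | $\lvert Z\rvert^2$ | $40000\,\Pi-\lvert Z\rvert^2$ |
|---|---|---|---|---|
| 0 | 42 | 137959 | 5060 | 1877 |
| 1 | −3 | −22328 | 2970 | 158 |
| 2 | −3 | −20310 | 1012 | 98 |
| 3 | −3 | −19408 | 124 | 84 |
| 4 | −2 | −12375 | −453 | 28 |
| 5 | 0 | 1524 | −1586 | 62 |
| 6 | 0 | 2478 | −2517 | 39 |
| 7 | 0 | 1428 | −1396 | −32 |
| 8 | 0 | 576 | −556 | −20 |
| 9 | 0 | 120 | −112 | −8 |
| 10 | 0 | 0 | −16 | 16 |

In the last column the absolute values for $j\ge1$ add up to 545. Hence $40000\,\Pi\ge1877-2\cdot545>0$.

In cases (ii) and (iii) we have $q=\frac32Q$. The identities $|T|^2=1+3s^2$ and $(2-w^{-1})T^*=G^*+3sD^*$ give
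$$\Pi=3(1-3\ell^2)Q^2-\left|\frac{(2-w^{-1})M-QT}{s}\right|^2 .$$
In case (iii) the last term vanishes, so $\Pi>0$.

In case (ii) the fraction equals $E-3T/\Omega$, where $8E=w^{-1}+9+7w+5w^2+2w^3$ and $\Omega=1+2.925s^2$. Therefore
$$\Omega\Pi=0.075(\Omega+6s)+6\operatorname{Re}(ET^*)-9-\Omega|E|^2.$$
Here
$$64|E|^2=576-620s+244s^2-39s^3+2s^4,$$
$$16\operatorname{Re}(ET^*)=48-26s+71s^2-60s^3+19s^4-2s^5.$$
Substitution gives, with exact decimals,
$$\begin{aligned}2560\,\Omega\Pi&=192+992s-8430.4s^2+16500s^3-10388s^4+2643s^5-234s^6\\&=234s(4-s)(s^2-3.65s+1.5)^2+(16s^2-42s+13)^2\\&\quad+(23-22s+165.3s^2)+3.84s^3+(8.265-1.2s)s^4.\end{aligned}$$
All five summands are nonnegative on $[0,4]$, and the third is positive. ■

A *test pair* consists of two-sided sequences $x_n\in C$ and $c_n\in N_C(x_n)$ that are constant near $+\infty$ and constant near $-\infty$. For such a pair put
$$a_n=Bx_n,\quad d=Dx,\quad e=Da,\quad u=Dd,\quad f=d+Ga+c,\quad g=Df,\quad \gamma_n=\|g_n\|(\|g_n\|+\|d_n\|). \tag{4}$$
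Thus $f$ is the defect in the unregularized iteration. Let
$$\mu_j=\sum_n\langle a_n-a_{n-j},x_n-x_{n-j}\rangle\ge0.$$
If $F=F^*$ and $F(1)=0$, then $F=-\sum_{j\ge1}F_j(2-w^j-w^{-j})$, and so
$$[a,Fx]=-\sum_{j\ge1}F_j\mu_j. \tag{5}$$

A last-iterate bound requires an inequality that does not penalize uniform motion of $x_n$. We therefore filter out low frequencies. For $0<\varepsilon\le\frac1{16}$ put $\rho=1-\varepsilon$ and
$$\Phi=\frac{\varepsilon}{1-\rho w},\qquad \Psi=1-\Phi,\qquad \phi=|\Phi|^2,\qquad \pi=|\Psi|^2,\qquad X=1-D\Psi .$$
Direct computation gives $\phi_j=\varepsilon\rho^{|j|}/(1+\rho)$ and
$$\pi=\frac{\rho^2s}{\varepsilon^2+\rho s}=\rho(1-\phi),\qquad s\phi=\frac{\varepsilon^2}{\rho^2}\pi,\qquad X=\rho w^{-1}+\varepsilon\Phi,\qquad 1-|X|^2=\frac{2\varepsilon}{\rho}\pi. \tag{6}$$
In particular, the coefficients of $X$ are nonnegative and add up to 1. Also,
$$\tfrac18\min(1,s/\varepsilon^2)\le\pi\le\min(1,s/\varepsilon^2),\qquad s\le20\pi. \tag{7}$$
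Write
$$\tilde d=\Psi d=x-Xx,\qquad \tilde e=\Psi e=a-Xa,\qquad \mathcal E_\varepsilon=\|\tilde d\|^2+[a,\pi x].$$
By (5), $[a,\pi x]\ge0$. By (7), $\|u\|^2\le20\|\tilde d\|^2$.

**Lemma 4.** There is $\varepsilon_0>0$, depending only on the case and on $\ell$, such that for every test pair and every $\varepsilon\le\varepsilon_0$,
$$[f,\pi Mx]\ge\tfrac\delta2\mathcal E_\varepsilon-K\varepsilon\|u\|\,\|\pi x\|. \tag{8}$$

*Proof.* Put $\eta=\sqrt\varepsilon$. For a fixed Laurent polynomial $F$ with $F(1)=1$, the formula for $\phi_j$ gives $(\phi F)_j=(1+O(\varepsilon))\phi_j$ uniformly in $j$. Hence
$$(\pi F)_j=\rho F_j-\rho(1+O(\varepsilon))\phi_j. \tag{9}$$
In cases (i) and (ii) it follows that $(\pi M)_j\le0$ for $j\ne0$ and small $\varepsilon$. The coefficients of $\pi M$ add up to zero, so
$$\langle c_n,(\pi Mx)_n\rangle=\sum_{j\neq0}(\pi M)_j\langle c_n,x_{n+j}-x_n\rangle\ge0.$$
In case (iii), $c=0$. Since $G^*M=Q-sJ$, in all cases
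$$[f,\pi Mx]\ge[\tilde d,R\tilde d]+[a,\pi Qx]-[\tilde e,J\tilde d]. \tag{10}$$

Apply Lemma 2 to the points $x_{n+j}$ with weights $X_j$, and sum over $n$. By (5) and (6),
$$[B\zeta-Xa,\,Xx-\zeta]\le[a,(1-|X|^2)x]\le4\varepsilon[a,\pi x]. \tag{11}$$
This holds whenever $Xx-\zeta$ is summable and, in case (i), all $\zeta_n\in C$.

*Case (i).* The auxiliary points must be feasible, so we first average the sequence slightly. Let
$$U=\tfrac1{13}\sum_{|j|\le6}w^j,\qquad V=1-\eta+\eta U,\qquad x'=Vx,\qquad a'_n=Bx'_n,\qquad \eta'=\eta/130.$$
Since $s$ divides $1-U$, we have $\|a'-a\|\le K\eta\|u\|$. Put
$$\zeta=Xx'-\eta'J\tilde d=\big(X(V+\eta'J)-\eta'J\big)x.$$
We have $|J_j|\le2$. So the coefficients of $V+\eta'J$ are at least $8\eta'$ for $|j|\le6$, and they vanish elsewhere. Those of $X(V+\eta'J)$ are therefore nonnegative, and at least $4\eta'$ for $-7\le j\le5$. This range contains the support of $J$. Thus $\zeta_n$ is a convex combination of the points $x_j$, and $\zeta_n\in C$.

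Moreover, $x'-\zeta=(V+\eta'J)\tilde d$ has norm at most $(1+K\eta)\|\tilde d\|$. Decompose
$$\tilde e=(1-X)(a-a')+(a'-B\zeta)+(B\zeta-Xa').$$
Using (11) for $x'$ in the last term, we obtain
$$[\tilde e,J\tilde d]\le\ell\|\tilde d\|\|J\tilde d\|+K\eta\|\tilde d\|^2+K\eta[a',\pi x'].$$
For $j\ne0$ we have $V_j\ge0$ and $Q_j\le0$. So (5) and (9) give
$$[a',\pi x']=[a,\pi Vx]+[a'-a,V\pi x]\le K[a,\pi x]+K\eta\|u\|\|\pi x\|,$$
$$[a,\pi Qx]\ge(1-K\varepsilon)[a,\pi x].$$
Insert these estimates in (10), and use $\ell\|\tilde d\|\|J\tilde d\|\le q\ell^2\|\tilde d\|^2+\|J\tilde d\|^2/(4q)$ together with (3). The result is
$$[f,\pi Mx]\ge(\delta-K\eta)\mathcal E_\varepsilon-K\varepsilon\|u\|\|\pi x\|,$$
which gives (8) for small $\varepsilon$.

*Cases (ii) and (iii).* Take $\zeta=Xx-\eta\tilde e$ in (11). Since $\tilde e=(a-B\zeta)+(B\zeta-Xa)$,
$$\|\tilde e\|^2\le\ell\|\tilde d+\eta\tilde e\|\|\tilde e\|+4\eta[a,\pi x].$$
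It follows that
$$\|\tilde e\|^2\le\ell^2\|\tilde d\|^2+K\eta\,\mathcal E_\varepsilon. \tag{12}$$
We claim that
$$[\tilde e,q\tilde e]\le\ell^2[\tilde d,q\tilde d]+[a,\pi(Q-1)x]+K\eta\,\mathcal E_\varepsilon. \tag{13}$$
In case (iii) this is (12). In case (ii) define
$$\mathcal Q(F)=[e,F\Omega^{-1}d]+\tfrac32\ell^2[d,Fs\Omega^{-1}d]-\tfrac32[e,Fs\Omega^{-1}e].$$
For a summable sequence $h$ let $k_n=B(x_n+h_n)-a_n$, so that $\|k\|\le\ell\|h\|$. Monotonicity along $x+h$ gives
$$0\le[e+Dk,d+Dh]\le[e,d+Dh]+\tfrac16\|h\|^2+\tfrac32\ell^2\|D^*(d+Dh)\|^2.$$
For $h=-3\Omega^{-1}D^*(e+3\ell^2sd)$ the right side equals $\mathcal Q(1)$. Hence $\mathcal Q(1)\ge0$. Next, by (6) and (12),
$$\mathcal Q(\phi)\le\frac{\varepsilon^2}{\rho^2}\Big([a,\pi x]-9\ell^2[\tilde e,s\Omega^{-1}\tilde d]+\tfrac32\ell^2[\tilde d,\Omega^{-1}\tilde d]\Big)\le K\varepsilon^2\mathcal E_\varepsilon.$$
Thus $\mathcal Q(\pi)=\rho\mathcal Q(1)-\rho\mathcal Q(\phi)\ge-K\varepsilon^2\mathcal E_\varepsilon$. Three times this inequality, combined with $\frac32$ times (12), is (13).

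Finally, $[\tilde e,J\tilde d]\le[\tilde e,q\tilde e]+[\tilde d,\frac{|J|^2}{4q}\tilde d]$. So (10), (13) and (3) give $[f,\pi Mx]\ge(\delta-K\eta)\mathcal E_\varepsilon$, and (8) follows. ■

The error term in (8) can be removed by summing over several scales.

**Lemma 5.** Every test pair satisfies
$$\sup_n\|d_n\|^2+\|u\|^2\le K\sum_n\gamma_n.$$

*Proof.* Write $I_\varepsilon=[f,\pi Mx]$. By (7), $\|u\|^2\le20\mathcal E_\varepsilon$ and $\varepsilon^2\|\pi x\|^2\le\mathcal E_\varepsilon$. Applying Young's inequality to (8) in two ways, we get
$$I_\varepsilon\ge\delta'\|u\|^2-K'\varepsilon^2\|\pi x\|^2,\qquad I_\varepsilon\ge\delta'\mathcal E_\varepsilon-K'\|u\|^2, \tag{14}$$
with $\delta',K'>0$ independent of $\varepsilon$.

Let $\varepsilon_j=2^{-j}\varepsilon_0$, and let $\pi^{(j)}$ be the corresponding filters. By (7) and summation of geometric series,
$$\sum_{j=1}^k\frac{\varepsilon_j^2(\pi^{(j)})^2}{s}\le\sum_{j=1}^k\min\Big(\frac{\varepsilon_j^2}{s},\frac{s}{\varepsilon_j^2}\Big)\le3\min\Big(1,\frac s{\varepsilon_k^2}\Big)\le24\pi^{(k)}.$$
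Hence $\sum_{j\le k}\varepsilon_j^2\|\pi^{(j)}x\|^2\le24\mathcal E_{\varepsilon_k}$. With $\omega=(24K'+1)/\delta'$, (14) yields
$$\sum_{j=1}^kI_{\varepsilon_j}+\omega I_{\varepsilon_k}\ge(k\delta'-\omega K')\|u\|^2+\mathcal E_{\varepsilon_k}.$$
Fix $k$ with $k\delta'-\omega K'\ge1$. Since $s$ divides each $\pi^{(j)}$, the left side equals $[g,Fd]$ for a fixed filter $F$. Since $D$ divides $F-F(1)$, this is at most $K\sum\|g_n\|\|d_n\|+K\|g\|\|u\|$. Using (5) to bound $\mathcal E_{\varepsilon_k}$ from below, we conclude that
$$\|u\|^2+\mu_1+\mu_2+\mu_3\le K\sum\gamma_n. \tag{15}$$

It remains to bound a single increment $d_N$. Put $t=De$, so that $g=u+e+Dc-Dt$. We have
$$\langle e_n+(Dc)_n,d_n\rangle\ge0,\qquad 2\langle u_n,d_n\rangle\ge\|d_n\|^2-\|d_{n-1}\|^2.$$
Pair $g_n$ with $d_n$ and sum by parts over $n\le N$:
$$\tfrac12\|d_N\|^2\le\sum\gamma_n+\langle t_N,d_N\rangle-\sum_{n\le N}\langle t_{n-1},u_n\rangle. \tag{16}$$
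The middle term satisfies
$$\langle t_N,d_N\rangle\le\mu_1-\langle e_{N-1},u_N\rangle\le\mu_1+\tfrac14\|d_N\|^2+2\|u\|^2.$$

For the last sum, apply Lemma 2 with weights $\frac12,\frac14,\frac14$ at $x_{n-3},x_{n-2},x_n$, and with
$$\zeta=\tfrac12(x_{n-3}+x_{n-1})=x_{n-2}+\tfrac12u_{n-1}.$$
Then $\bar x-\zeta=\frac14u_n$ and $\bar a=a_{n-2}+\frac12t_{n-1}+\frac14t_n$. If $\psi_n\ge0$ denotes the right side in Lemma 2, we get
$$-\langle t_{n-1},u_n\rangle\le8\psi_n+\|u_{n-1}\|\|u_n\|+\tfrac12\langle t_n,u_n\rangle.$$
Since $\langle e_n+e_{n-1},d_n+d_{n-1}\rangle\ge0$, the last term is at most $\langle e_n,d_n\rangle+\langle e_{n-1},d_{n-1}\rangle$. The resulting upper bounds are nonnegative, and their sum over all $n$ is at most $K(\|u\|^2+\mu_1+\mu_2+\mu_3)$. Now (15) and (16) prove the lemma. ■

We return to Algorithm 1. Put $c_n=\lambda\nu_n$, use the notation (4) wherever it is defined, and set
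$$b_n=\|d_{n-1}\|^2+\|d_n\|^2,\qquad \beta_n=b_n+\|d_{n+1}\|^2.$$
By (2),
$$f_{n+1}=\frac{\lambda}{\lambda_n}\alpha_n(y-v_n)+\Big(1-\frac\lambda{\lambda_n}\Big)d_{n+1}+\Big(\frac\lambda{\lambda_{n-1}}-\frac\lambda{\lambda_n}\Big)\hat e_n. \tag{17}$$

**Lemma 6.** There is $K_0$, depending only on the case and on $\ell$, such that for $2\le m\le N$,
$$\max_{m\le n\le N}\|d_n\|^2+\sum_{n=m+1}^N\|u_n\|^2\le K_0\Big(b_m+\|f_N\|^2+\sum_{n=m+1}^N\gamma_n\Big).$$

*Proof.* In cases (i) and (ii), let $C'$ be the intersection of $C$ with a closed ball containing $x_0,\dots,x_N$. In case (iii), let $C'=H$. For $n>N$ redefine
$$x_n=P_{C'}(x_{n-1}-2a_{n-1}+a_{n-2}),$$
and choose $c_n$ so that $f_n=0$. Then $c_n\in N_{C'}(x_n)$ for all $n\ge2$. Also $g_{N+1}=-f_N$, and $g_n=0$ for $n>N+1$.

The new sequence is bounded. This needs proof only in case (iii), where we translate a zero of $B$ to the origin and put
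$$\mathcal V_n=\|x_n+a_{n-1}\|^2+3\|e_n\|^2-2\|a_{n-1}\|^2.$$
For $n\ge N$, expansion gives
$$\mathcal V_n-\mathcal V_{n+1}=2\langle a_n,x_n\rangle+\|d_{n+1}\|^2-3\|e_{n+1}\|^2\ge0.$$
Minimizing over $a_{n-1}$ gives
$$\mathcal V_n\ge\tfrac12\|x_n\|^2-\tfrac32\|a_n\|^2+3\langle a_n,x_n\rangle\ge\tfrac12(1-3\ell^2)\|x_n\|^2,$$
so $(x_n)$ is bounded in this case too.

For $N'\ge N+2$, freeze $(x_n,c_n)$ before time $m$ and after time $N'$. This is a test pair for $C'$. Its increments equal $d_n$ for $m<n\le N'$ and vanish elsewhere. Its sequence $g$ equals $g_n$ for $m<n\le N'$ and vanishes elsewhere, apart from the following corrections:

- at $n=m+1,m+2$, terms of norm at most $K\sqrt{b_m}$;
- at $n=N'+1,N'+2$, terms of norm at most $K\sqrt{b_{N'}}$.

The constant in Lemma 5 does not depend on the feasible set. Apply that lemma, and absorb the term $K(\sqrt{b_m}+\|f_N\|)\max_{m<n\le N'}\|d_n\|$ by Young's inequality:
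$$\max_{m\le n\le N'}\|d_n\|^2+\sum_{n=m+1}^{N'}\|u_n\|^2\le K\Big(b_m+\|f_N\|^2+\sum_{n=m+1}^N\gamma_n+b_{N'}\Big).$$
The right side is bounded in $N'$, so $u_n\to0$. Hence $x_{n+k}-x_n-kd_n\to0$ for each fixed $k$. Since $(x_n)$ is bounded and $k$ is arbitrary, $d_n\to0$. Letting $N'\to\infty$ proves the lemma. ■

**Lemma 7.** Let $\bar r_n\in(A+N_C)p_n$ for $n\ge2$, and put
$$h_n=\alpha_ny+(1-\alpha_n)p_n-p_{n+1}-\lambda_n\bar r_{n+1}.$$
There are real numbers $\Theta_n$ and a constant $K_1$, depending only on $K_0$, such that for all large $n$
$$\tfrac12\|x_n-p_n\|^2-K_1\|f_n\|^2\le\Theta_n\le K_1(\|x_n-p_n\|^2+b_n) \tag{18}$$
and
$$\Theta_{n+1}\le\big(1-\tfrac74\alpha_n\big)\Theta_n-\tfrac1{32}\beta_n+K_1\|g_{n+1}\|^2+32\|p_{n+1}-p_n\|^2+2\langle h_n,x_{n+1}-p_{n+1}\rangle. \tag{19}$$
The starting index depends only on $K_0$, $(\alpha_n)$ and the index from which $\lambda_nL\le1$.

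*Proof.* Define
$$W_m=\sup_{N\ge m}\Big\{\|d_N\|^2-K_0\|f_N\|^2+\sum_{n=m+1}^N(\|u_n\|^2-K_0\gamma_n)\Big\}.$$
The definition and Lemma 6 give
$$\|d_n\|^2-K_0\|f_n\|^2\le W_n\le K_0b_n,\qquad W_{n+1}+\|u_{n+1}\|^2\le W_n+K_0\gamma_{n+1}. \tag{20}$$

Let $\xi_n=v_n-p_n$. By (2) and monotonicity,
$$\langle(1-\alpha_n)\xi_n-\xi_{n+1}+h_n,\;x_{n+1}-p_{n+1}\rangle\ge0.$$
With $\omega_n=u_{n+1}+\alpha_n\xi_n-(p_{n+1}-p_n)$, this is equivalent to
$$\|\xi_{n+1}\|^2-\|\hat e_{n+1}\|^2\le(1-\alpha_n)^2\|\xi_n\|^2-\|d_n+\hat e_n+\omega_n\|^2+2\langle h_n,x_{n+1}-p_{n+1}\rangle.$$
We have $\langle\hat e_n,d_n\rangle\ge0$, and $\|\hat e_n\|\le\|d_n\|$ for large $n$. Therefore
$$\|d_n+\hat e_n+\omega_n\|^2\ge\|\hat e_n\|^2+\tfrac12\|d_n\|^2-8\|\omega_n\|^2,$$
where
$$8\|\omega_n\|^2\le16\|u_{n+1}\|^2+32\alpha_n^2\|\xi_n\|^2+32\|p_{n+1}-p_n\|^2.$$

Put $Y_n=17W_n-\|\hat e_n\|^2+\frac18\|d_{n-1}\|^2$ and $\Theta_n=\|\xi_n\|^2+Y_n$. Then (18) follows from (20). Add 17 times the last inequality in (20) to the preceding estimates, and use $\frac14\|d_n\|^2+\|u_{n+1}\|^2\ge\frac18\|d_{n+1}\|^2$. This gives
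$$\begin{aligned}\Theta_{n+1}\le{}&(1-2\alpha_n+33\alpha_n^2)\|\xi_n\|^2+Y_n-\tfrac18\beta_n+17K_0\gamma_{n+1}\\&+32\|p_{n+1}-p_n\|^2+2\langle h_n,x_{n+1}-p_{n+1}\rangle.\end{aligned}$$
Since $Y_n\le K\beta_n$, for large $n$ we have $33\alpha_n\le\frac14$ and $\frac74\alpha_nY_n\le\frac1{16}\beta_n$. Also $17K_0\gamma_{n+1}\le\frac1{32}\beta_n+K_1\|g_{n+1}\|^2$ for suitable $K_1$. This proves (19). ■

## 5. Strong convergence

**Theorem 1.** Let $C\subseteq H$ be nonempty, closed and convex, let $A$ be monotone and $L$-Lipschitz on $C$, and let $S\ne\varnothing$. Suppose that $\lambda_n\to\lambda>0$ and that one of (i)–(iii) holds. Then the sequence generated by Algorithm 1 converges strongly to $z=P_Sy$.

*Proof.* Apply Lemma 7 with $p_n=z$ and $\bar r_n=0$, so that $h_n=\alpha_n(y-z)$. For large $n$ put
$$\Xi_n=\Theta_n+4K_1\|f_n\|^2\ge\tfrac12\|x_n-z\|^2.$$
By (17),
$$\|f_{n+1}\|^2\le K\alpha_n^2(\|y-z\|^2+\Xi_n)+o(1)\beta_n.$$
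Since $\|g_{n+1}\|^2\le2\|f_n\|^2+2\|f_{n+1}\|^2$, inequality (19) gives, for large $n$,
$$\Xi_{n+1}\le\big(1-\tfrac32\alpha_n\big)\Xi_n-\tfrac1{64}\beta_n+K\alpha_n^2\|y-z\|^2+2\alpha_n\langle y-z,x_{n+1}-z\rangle. \tag{21}$$
From $\|x_{n+1}-z\|\le\sqrt{2\Xi_n}+\sqrt{\beta_n}$ we see that the last term is at most $\alpha_n(\frac12\Xi_n+\beta_n+5\|y-z\|^2)$. So, from some index $n_0$ on,
$$\Xi_{n+1}\le(1-\alpha_n)\Xi_n+K\alpha_n\|y-z\|^2.$$
Consequently,
$$\Xi_n\le\max\{\Xi_{n_0},K\|y-z\|^2\}\qquad(n\ge n_0), \tag{22}$$
and $(x_n)$ is bounded.

By (21), $\Xi_{n+1}\le(1-\alpha_n)\Xi_n+\alpha_n\chi_n$, where
$$\chi_n=K\alpha_n\|y-z\|^2+2\langle y-z,x_{n+1}-z\rangle-\frac{\beta_n}{64\alpha_n}.$$
Suppose that $\chi_n\ge\chi>0$ along a subsequence. Along it $\beta_n=O(\alpha_n)\to0$, and so $r_{n+1}\to0$ by (2). Pass to a further subsequence along which $x_{n+1}\rightharpoonup\bar x$. Then $\bar x\in S$, by the closedness of the graph of $A+N_C$. Hence
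$$\chi\le2\langle y-z,\bar x-z\rangle\le0,$$
a contradiction. Thus $\limsup\chi_n\le0$. Lemma 1 gives $\Xi_n\to0$, and therefore $x_n\to z$. ■

## 6. Rate of convergence

**Theorem 2.** Under the assumptions of Theorem 1, let
$$\lambda_n\equiv\lambda,\qquad \alpha_n=\frac{\kappa}{n+\tau},\qquad \kappa\ge1,\quad \tau>\kappa-1.$$
Put $\Delta=\max\{\|y-z\|,\|x_0-z\|,\|x_1-z\|\}$. Then
$$\|r_n\|\le\frac{\Gamma\Delta}{\lambda n}\qquad(n\ge2), \tag{23}$$
where $\Gamma$ depends only on the case and on $\ell,\kappa,\tau$. If $\kappa>1$, then moreover
$$n\|x_{n+1}-x_n\|\to0,\qquad n\,r_n\to\frac\kappa\lambda\,(y-P_Sy)\quad\text{strongly}. \tag{24}$$

*Proof.* If $\Delta=0$, then $x_n=z$ and $r_n=0$. Otherwise rescale so that $\Delta=1$. The constants $K$ and the starting indices may now also depend on $\kappa$ and $\tau$. Because the step is constant, those in the proof of Theorem 1 depend on nothing else.

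Since $z=P_C(z-\lambda Az)$, we have
$$\|x_{n+1}-z\|\le1+3\|x_n-z\|+\|x_{n-1}-z\|.$$
This controls any fixed number of initial iterates. Together with (22), it gives $\|x_n-z\|\le K$ for all $n$. By (17), $f_{n+1}=\alpha_n(y-v_n)$, and so
$$\|f_n\|\le K/n,\qquad \|g_{n+1}\|\le K\big(n^{-2}+n^{-1}\sqrt{\beta_n}\big). \tag{25}$$

*Step 1: the implicit sequence.* Let $p_1=y$ and
$$p_{n+1}=\big(I+\lambda(A+N_C)\big)^{-1}\big(\alpha_ny+(1-\alpha_n)p_n\big).$$
Then $\|p_n-z\|\le1$, and $\bar r_{n+1}$ can be chosen so that $h_n=0$ in Lemma 7. Put $\dot p_n=p_n-p_{n-1}$. For $n\ge2$, the inequality $\langle\bar r_{n+1}-\bar r_n,\dot p_{n+1}\rangle\ge0$ reads
$$\|\dot p_{n+1}\|^2\le(1-\alpha_{n-1})\langle\dot p_n,\dot p_{n+1}\rangle+(\alpha_{n-1}-\alpha_n)\langle p_n-y,\dot p_{n+1}\rangle.$$
It implies
$$\|\dot p_{n+1}\|^2\le(1-\alpha_{n-1})^2\|\dot p_n\|^2+(\alpha_{n-1}-\alpha_n)\big(\|p_{n+1}-y\|^2-\|p_n-y\|^2\big).$$
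Multiply by $k(k-1)$, where $k=n+\tau$, and use $0\le k(k-1-\kappa)\le(k-1)^2$. For
$$\Lambda_n=(n+\tau-1)(n+\tau-2)\|\dot p_n\|^2-\kappa\|p_n-y\|^2$$
we obtain
$$\Lambda_{n+1}\le\Lambda_n-(\kappa-1)(n+\tau-1)\|\dot p_n\|^2.$$
Since $\|p_n-y\|\le2$, it follows that $\|\dot p_n\|\le K/n$. If $\kappa>1$, it also follows that $\sum n\|\dot p_n\|^2<\infty$.

*Step 2: the increments on average.* By (18) and (25), $\Theta_n\ge-Kn^{-2}$. Also $\frac74\alpha_n\ge\frac3{2n}$ for large $n$. So (19) and (25) give
$$\Theta_{n+1}\le\Big(1-\frac3{2n}\Big)\Theta_n-\tfrac1{64}\beta_n+K\big(n^{-3}+\|\dot p_{n+1}\|^2\big). \tag{26}$$
The last term is $O(n^{-2})$, and induction yields $\Theta_n\le K/n$. Summing (26), we get
$$\sigma_n:=\sum_{j\ge n}\beta_j\le K/n.$$
If $\kappa>1$, multiply (26) by $n$:
$$n\Theta_{n+1}+\tfrac n{64}\beta_n\le(n-1)\Theta_n+K\big(n^{-2}+n\|\dot p_{n+1}\|^2\big).$$
Then $\sum n\beta_n<\infty$ by Step 1, and hence $\sigma_n=o(1/n)$.

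*Step 3: the last increment.* For large $n$ let $k=\lfloor n/2\rfloor$, and choose $m\in[k,n]$ with $\beta_m\le\sigma_k/k$. By (25),
$$\gamma_{j+1}\le K\big(j^{-4}+j^{-2}\sqrt{\beta_j}+\beta_j/j\big).$$
Let $N\to\infty$ in Lemma 6 and apply the Cauchy–Schwarz inequality:
$$\|d_n\|^2\le K\big(\sigma_k/k+k^{-3/2}\sqrt{\sigma_k}+k^{-3}\big).$$
Thus $\|d_n\|\le K/n$, and $\|d_n\|=o(1/n)$ when $\kappa>1$.

Finally, (2) gives
$$\lambda r_{n+1}=\alpha_n(y-v_n)-d_{n+1}+e_{n+1}-e_n.$$
Since $\|e_n\|\le\|d_n\|$, this proves (23). Since $v_n\to z$ by Theorem 1, it also proves (24). ■

**Remark 1.** For $C=H$, (23) is the estimate $\|Ax_n\|=O(1/n)$ conjectured in [1]. It covers the usual choice $\alpha_n=1/(n+2)$. By (24), the order $1/n$ is exact on every problem with $y\notin S$ when $\kappa>1$.

**Remark 2.** In case (ii), the choice $\lambda=0.57/L$ and $\kappa=1.02$ gives
$$\lim_{n\to\infty} n\|r_n\|\le1.79\,L\operatorname{dist}(y,S).$$
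The best bound stated in [17], at the same cost per iteration, is $4L\operatorname{dist}(y,S)/n$. That bound holds for every $n$, whereas the constant 1.79 is asymptotic.

## 7. Conclusions

The bound $1/(2L)$ is exact for operator extrapolation with a general resolvent [7], but it can be exceeded for variational inequalities. The algorithm of Semenov and Kharkov converges strongly up to $0.55/L$ under their assumptions on the problem, and up to $0.57/L$ for globally monotone Lipschitz operators. Without constraints it converges strongly below the optimal threshold $1/(\sqrt3L)$. In each range, constant steps with anchoring weights of order $1/n$ give an $O(1/n)$ last-iterate residual.

The exact constrained thresholds remain open. They lie in $[0.55,1/\sqrt3]$ in case (i) and in $[0.57,1/\sqrt3]$ in case (ii). Our proof requires convergent steps, so for arbitrarily oscillating steps it does not extend the range of [1]. The constant $\Gamma$ is independent of the operator, the feasible set and the dimension, but we have not computed it.

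## 8. References

[1] V. Semenov, O. Kharkov, The regularized operator extrapolation algorithm for variational inequalities, DSMSI-2023, CEUR Workshop Proceedings, vol. 3746.

[2] G. M. Korpelevich, An extragradient method for finding saddle points and for other problems, Matecon 12 (1976) 747–756.

[3] L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Math. Notes 28 (1980) 845–848.

[4] Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020) 1451–1472.

[5] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[6] C. Izuchukwu, S. Reich, Y. Shehu, A. Taiwo, Strong convergence of forward-reflected-backward splitting methods for solving monotone inclusions with applications to image restoration and optimal control, arXiv:2208.06871.

[7] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373.

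[8] H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.

[9] N. H. Nguyen, T. Q. Trinh, P. T. Vuong, The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities, preprint (cited from memory).

[10] T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.

[11] Q. Tran-Dinh, Y. Luo, Halpern-type accelerated and splitting algorithms for monotone inclusions, arXiv:2110.08150.

[12] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.

[13] M. Sohrabi, J. You, S. Lacoste-Julien, E. Gorbunov, G. Gidel, Accelerated and stable convergence with anchored generalized optimistic method, arXiv:2606.21528.

[14] Y. Cai, W. Zheng, Doubly optimal no-regret learning in monotone games, ICML, 2023.

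[15] Y. Cai, W. Zheng, Accelerated single-call methods for constrained min-max optimization, ICLR, 2023.

[16] R. I. Boţ, D.-K. Nguyen, C. Zong, Fast reflected forward-backward algorithm: achieving fast convergence rates for convex optimization with linear cone constraints, J. Sci. Comput. (2025).

[17] J. Li, D. Sun, H. Wang, L. Zhang, W. Zhao, Accelerated reflected splitting with degenerate preconditioning for monotone inclusions, arXiv:2611.36293.

[18] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.

[19] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[20] G. Zhang, X. Bao, L. Lessard, R. Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, arXiv:2009.11359.

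[21] I. Anagnostides, I. Panageas, Frequency-domain representation of first-order methods: a simple and robust framework of analysis, arXiv:2109.04603.

[22] E. Gorbunov, A. Taylor, G. Gidel, Last-iterate convergence of optimistic gradient method for monotone variational inequalities, arXiv:2205.08446.

[23] A. Rubbens, J. M. Hendrickx, A constructive approach to strengthen algebraic descriptions of function and operator classes, preprint, 2025.

[24] T. Yoon, E. K. Ryu, Accelerated minimax algorithms flock together, SIAM J. Optim. 35 (2025).

[25] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

[26] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

[27] S. Elaydi, An Introduction to Difference Equations, 3rd ed., Springer, New York, 2005.
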